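# Robust quantum state certification from global rotations and an uncertainty principle for self-influence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that almost every $n$-qubit pure state can be certified without addressing any individual qubit. The test measures all qubits along one common axis, drawn from a fixed finite list, and gives the outcome a bounded cross-entropy score. For all but an $\exp(-2^{\Omega(n)})$ fraction of targets, every lab state of fidelity $F$ has expected score between $F$ and $F+(1-F)/3$, up to an arbitrarily small error. The resulting robustness constant $3/2$ is optimal for constant-copy tests, even among those using arbitrary product measurements.

We also determine the least number of axes for which a constant-copy test exists: it is five. Along any four axes, and in particular along $X$, $Y$ and $Z$, a typical pure state looks like a state of entropy $n-O(\log n)$.

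The main tool is an uncertainty principle for vector fields on Gaussian space. It limits the number of bases in which the amplitudes of a field can depend on the corresponding amplitudes of its argument.

## 1 Introduction

An experimenter who has tried to prepare an $n$-qubit pure state $\psi$ wants to know whether the lab state $\rho$ has high fidelity $F=\langle\psi,\rho\psi\rangle$. This is *state certification*. Projecting onto $\psi$ is usually out of reach, so one looks for the weakest measurements that still do the job. A test is *$C$-robust* if it accepts when $1-F\le\varepsilon/C$ and rejects when $1-F\ge\varepsilon$.

Huang, Preskill and Soleimanifar [HPS25] showed that single-qubit measurements certify almost all targets, with $C$ and the number of copies polynomial in $n$. Gupta, He and O'Donnell [GHO26] covered all targets using adaptivity, and showed that adaptivity is needed for this. Building on [CLSW26], Coladangelo, Li and Slote [CLS26] made both $C$ and the number of copies independent of $n$ for almost all targets, as did Du et al. [DLH+26]. Cao and Bai [CB26] then found the limit of product measurements: for typical targets, constantly many copies suffice exactly when $C>3/2$.

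All these protocols measure different qubits in different bases. In [HPS25, CLS26], the verdict comes from a held-out qubit that is treated differently from the rest. Many large quantum simulators, however, read out every qubit but most naturally rotate them all at once. Such a device can choose an *axis*, meaning a unit vector $u\in\mathbb R^3$ up to sign, and measure $u\cdot\sigma$ on every qubit. We call this a *global measurement*.

Global measurements are far from informationally complete. Together they see only $O(n^22^n)$ of the $4^n$ dimensions of operator space [VCHL22], and they cannot even determine $\langle X_1Y_2\rangle$. In practice, fidelity on such devices is inferred from cross-entropy benchmarks [BIS+18, CSM+23]. These require assumptions on the noise [GKC+24]: in a single basis, $\psi$ cannot be told from its dephased version.

We show that varying the common axis removes the need for such assumptions. Let $p_u$ and $q_u$ be the outcome distributions of $\psi$ and $\rho$ along $u$. Give the outcome $x$ the score
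$$h\big(2^np_u(x)\big),\qquad h(t)=2-4e^{-t}.$$
Throughout, the axes and accuracy parameters are fixed and $n$ is large.

**Theorem 1 (Certification from global rotations).** *For every $\eta\in(0,1)$ there is a set $\mathcal U$ of $O(\eta^{-2})$ axes with the following property. For all but an $\exp(-2^{\Omega(n)})$ Haar fraction of targets $\psi$, every state $\rho$ satisfies*
$$F-\eta\ \le\ \mathop{\mathbf E}_{u\sim\mathcal U}\ \mathop{\mathbf E}_{x\sim q_u}h\big(2^np_u(x)\big)\ \le\ F+\frac{1-F}{3}+\eta .$$
*The same holds when $u$ is uniform on the sphere.*

**Corollary 1 (Optimal robustness).** *Fix $C>3/2$ and $\varepsilon\in(0,1)$. For all but an $\exp(-2^{\Omega(n)})$ fraction of targets, non-adaptive global measurements of $O_C(\varepsilon^{-2}\log(1/\delta))$ copies give a test that, with probability at least $1-\delta$,*

- *(Completeness) accepts if $F\ge1-\varepsilon/C$;*
- *(Soundness) rejects if $F\le1-\varepsilon$.*

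For $1<C\le3/2$, any protocol that measures each copy with a product of single-qubit POVMs needs $\Omega(n)$ copies for typical targets [CB26, Theorem 1]. This holds even if it adapts from copy to copy. So global measurements certify typical states with constantly many copies at *every* pair of thresholds where product measurements can.

It is natural to ask how short the list of axes can be, and whether $X,Y,Z$ would do.

**Theorem 2 (Five axes are necessary and sufficient).** *Each statement below holds for all but an $\exp(-2^{\Omega(n)})$ fraction of targets.*

1. *Take five of the six axes through the vertices of a regular icosahedron. For an absolute $c>0$, measuring $O(\log(1/\delta))$ copies along them distinguishes $F\ge1-c$ from $F\le1/10$ with confidence $1-\delta$.*
2. *Fix any four axes and any $\eta>0$. There is a state $\rho$ with $\|\rho\|_{\rm op}\le n^{O(1)}2^{-n}$ such that $q_u$ and $p_u$ are within total variation distance $\eta$ along each of the four axes.*

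The state in part 2 has exponentially small fidelity with every pure state. Yet a $T$-copy test along these axes accepts it and $\psi$ with probabilities differing by at most $T\eta$. Hence four axes admit no constant-copy test at any pair of positive fidelity thresholds.

The list in Theorem 1 grows with the accuracy. Our last result shows that one finite list already pins down a typical state among all mixed states, with dimension-free stability. Define the Hellinger distance by $d_H(\rho,\psi)^2=\mathbf E_{u\sim\mathcal U}\|\sqrt{q_u}-\sqrt{p_u}\|_2^2$.

**Theorem 3 (One list for every accuracy).** *There are a finite set $\mathcal U$ of axes and an absolute constant $C$ such that, for all but an $\exp(-2^{\Omega(n)})$ fraction of targets, every state $\rho$ satisfies*
$$1-F\le C\,d_H(\rho,\psi)+2^{-\Omega(n)}.$$

Section 9 extends Theorem 1 and Corollary 1 to the outputs of polynomial-depth random circuits.

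| Reference | Choice of bases | Robustness $C$ | Excluded targets |
|---|---|---|---|
| [HPS25] | one held-out qubit | $\mathrm{poly}(n)$ | $2^{-\Omega(n)}$ |
| [GHO26] | per qubit, adaptive | $O(n)$ | none |
| [CLS26] | one held-out qubit | large constant | $2^{-\Omega(n)}$ |
| [DLH+26] | per qubit | constant | $o(1)$ |
| [CB26] | per qubit | any $C>3/2$ | $o(1)$ |
| This work | one common axis | any $C>3/2$ | $\exp(-2^{\Omega(n)})$ |

**Related work.** The constant $3/2$ is due to [CB26], and the idea of deriving robustness from an uncertainty principle is due to [CLSW26, CLS26]. Our principle is different from theirs. It concerns influence on Gaussian space rather than on the hypercube.

Theorems 2 and 3 are versions of the Pauli problem. Five suitably chosen entangled bases are known to determine every pure state among all states [CHK+16]. The five in Theorem 2 has a different origin.

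The operator behind our test is a spectral estimator in the sense of phase retrieval. Such estimators are well understood for Gaussian and Haar-random measurements [MM19, DBMM20], and [DB22] treats related linear iterations for subsampled Hadamard matrices. Here the bases are deterministic, and we must control the whole spectrum.

Bounding a random matrix through its action on low-degree functions of its randomness is close in spirit to the Fock-space method of [BKN+26]. The near-orthogonality we find imitates the free product construction [VDN92]. The one-sided inequality in Section 8 is inspired by PhaseMax [BR17, GS18].

## 2 Technical overview

### 2.1 The test

> **Protocol 1 (Global-axis certification).**
> **Input:** $T$ copies of $\rho$, a list $\mathcal U$ of axes, and a threshold $\theta$.
> 1. **Sample an axis** $u\in\mathcal U$ uniformly.
> 2. **Measure** every qubit along $u$, obtaining $x$.
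> 3. **Score** the outcome by $h(2^np_u(x))$.
> 4. **Repeat** $T$ times, and accept if the average score is at least $\theta$.

For a Haar-random target, $2^np_u(x)$ is approximately an exponential variable $\xi$ of mean one. The score is normalized so that
$$\mathbf E\,h(\xi)=0,\qquad \mathbf E\,\xi h(\xi)=1. \tag{1}$$
Apart from (1), we use only that $h$ is bounded and regular. A smoothly truncated and renormalized linear cross-entropy score works equally well.

### 2.2 Access model

Protocol 1 makes one classical query per copy, to an oracle that returns $p_u(x)$. It needs no phase information. As in earlier work, answering the query may be computationally expensive.

### 2.3 An uncertainty principle for self-influence

Let $N=2^n$, and let $f\in\mathbb C^N$ be a standard complex Gaussian vector, so that $\psi=f/\|f\|$ is Haar-random. Fix $k\ge2$ orthonormal bases $(e_{j,x})_x$, and write $v_j(x)=\langle e_{j,x},v\rangle$. The *coherence* of the bases is
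$$\mu=\max_{i\ne j}\max_{x,y}|\langle e_{i,x},e_{j,y}\rangle|\ \ge N^{-1/2}.$$

A *field* is a square-integrable function $v=v(f)$ with values in $\mathbb C^N$. Freeze all coordinates of $f$ in basis $j$ except $w=f_j(x)$, and expand
$$v_j(x)=\varphi_0+\varphi_+w+\varphi_-\bar w+\varphi_*(w),\qquad \varphi_*\perp 1,w,\bar w. \tag{2}$$
The *linear* and *nonlinear self-influences* of $v$ in basis $j$ are
$$\mathbf{Lin}_j[v]=\sum_x\mathbf E\big(|\varphi_+|^2+|\varphi_-|^2\big),\qquad \mathbf{Non}_j[v]=\sum_x\mathbf E|\varphi_*|^2 .$$
Their sum measures how much each amplitude of $v$ depends on *the same* amplitude of $f$.

Linear dependence can be shared between bases, as the field $v=f$ shows. To quantify this, consider the space of fields $Af+B\bar f$, with $A$ and $B$ matrices. Let $\Pi_j$ project onto those for which every $v_j(x)$ is a combination of $f_j(x)$ and its conjugate. Let $\Omega$ project onto the field $f$. For $1\le\Lambda\le k$, the bases have *overlap at most $\Lambda$* if
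$$\sum_j\Pi_j\preceq\Lambda+(k-\Lambda)\Omega. \tag{3}$$
The value $\Lambda=k$ is always allowed.

Finally, define the Dirichlet energy $\mathcal D[v]=\frac12\mathbf E\sum_y\|\partial_yv\|^2$, where $y$ runs over a real orthonormal basis of $\mathbb C^N$.

**Theorem 4 (Uncertainty principle for self-influence).** *Suppose the bases have coherence $\mu$ and overlap at most $\Lambda$. Then every field with $\mathcal D[v]<\infty$ satisfies*
$$\sum_{j=1}^k\Big(\frac{\mathbf{Lin}_j[v]}{\Lambda}+\mathbf{Non}_j[v]\Big)\le \mathbf E\|v\|^2+\Big(\frac k\Lambda-1\Big)\frac{\mathbf E|\langle f,v\rangle|^2}{N}+3k^2\mu^{1/4}\big(\mathbf E\|v\|^2+\mathcal D[v]\big).$$

A single summand on the left can equal $\mathbf E\|v\|^2$. For fields orthogonal to $f$, the theorem says that all $k$ bases must share this one budget, unless $v$ oscillates extremely fast.

### 2.4 Proof ideas I: From certification to the uncertainty principle

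Regard a cheating lab state as a function $v(f)$ of the target. To score well along axis $j$, it must put its mass where $|f_j(x)|$ is large. This requires self-influence in basis $j$.

By Theorem 4, a state orthogonal to $f$ can afford nonlinear self-influence along about one axis, or linear self-influence along $\Lambda$ axes. For well-spread axes $\Lambda\approx k/3$. The extreme case is a single-qubit error $w\cdot\sigma$, which is invisible along $u$ to the extent $(u\cdot w)^2$.

The best cheating state need not be a smooth function of $f$. We therefore apply Theorem 4 to the columns of a matrix exponential $e^{tY/2}$. Since $\mu$ is exponentially small, $t$ can be exponentially large, and this gives the doubly exponential probability bound.

The same accounting explains the number five. To reproduce the distribution along one axis, $|v_j(x)|$ should be proportional to $|f_j(x)|$. This costs a fraction $1-(\mathbf E|w|)^2=1-\pi/4$ of the budget, and
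$$4(1-\pi/4)<1<5(1-\pi/4).$$

### 2.5 Proof ideas II: Proving the uncertainty principle

A field of Hermite degree $d$ is a tensor with one output slot and $d$ input slots. Self-influence in basis $j$ means that some input slot carries the same basis-$j$ label as the output.

Suppose the output is matched to one input slot in basis $i$ and to a different input slot in basis $j$. Then it is nearly a basis vector in both bases, which incoherence forbids. So two bases can overlap only by using the same single slot, and (3) controls that case.

### 2.6 Outlook

1. *The length of the list in Theorem 3.* It is at least five, and our upper bound is a large constant. We also do not know whether one finite list gives the same robustness constant for every $\varepsilon$.
2. *Finite size.* The error terms decay exponentially in $n$, but slowly. The proofs give no useful numbers at current system sizes.
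3. *Hamiltonian dynamics.* Do the results hold for states generated by a fixed chaotic Hamiltonian?

## 3 Preliminaries and conventions

### 3.1 Notation

Inner products are conjugate-linear in the first argument. A scalar in an operator inequality denotes a multiple of the identity. We write $P_{j,x}=e_{j,x}e_{j,x}^*$. *Overwhelming probability* means probability $1-\exp(-2^{\Omega(n)})$.

The global basis along $u_j$ consists of the tensor products of eigenvectors of $u_j\cdot\sigma$. For fixed distinct axes,
$$\mu=\max_{i\neq j}\Big(\frac{1+|u_i\cdot u_j|}{2}\Big)^{n/2}=2^{-\Omega(n)}.$$

A $C^1$ function $\kappa:[0,\infty)\to\mathbb R$ is *admissible* if $|\kappa(t)|+(1+t)|\kappa'(t)|$ is bounded. For any function $\kappa$, put
$$D_j[\kappa]=\sum_x\kappa\big(|f_j(x)|^2\big)P_{j,x}.$$

### 3.2 Basic facts about Gaussian space

**Fact 1.** *Let $\kappa$ be admissible. With overwhelming probability, the following hold up to errors $O(N^{-1/4})$, the second in operator norm:*
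$$\|f\|^2/N=1,\qquad D_j[\kappa]=\sum_x\kappa\big(N|\psi_j(x)|^2\big)P_{j,x},\qquad \langle\psi,D_j[\kappa]\psi\rangle=\mathbf E\,\xi\kappa(\xi).$$

*Proof.* For fixed $j$, the variables $|f_j(x)|^2$ are independent copies of $\xi$. Bernstein's inequality gives the first and third claims. The second follows from the first, since $|\kappa(st)-\kappa(t)|=O(|\log s|)$ uniformly in $t$. ∎

We may therefore analyze scores using the operators $D_j[\kappa]$.

**Fact 2 (Lévy's lemma [Led01]).** *Let $G$ be $O(1)$-Lipschitz on the unit sphere. If $\Pr[G(\psi)\le g]\ge1/2$, then $G(\psi)\le g+N^{-1/4}$ with overwhelming probability.*

Let $K$ be the complex span, in $L^2$, of the coordinates of $f$ and their conjugates. For each $j$, it is the orthogonal sum over $x$ of the planes $K_{j,x}=\mathrm{span}\{f_j(x),\overline{f_j(x)}\}$.

**Fact 3 (Wiener–Itô decomposition [Jan97]).** *The space of fields is unitarily identified with $\bigoplus_{d\ge0}\mathbb C^N\otimes\mathrm{Sym}^dK$. Write $v=\sum_dv^{(d)}$ accordingly. Then:*

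1. *$\mathcal D[v]=\sum_dd\,\mathbf E\|v^{(d)}\|^2$.*
2. *Hermite degree $\ell$ in the variable $f_j(x)$ corresponds to having exactly $\ell$ slots in $K_{j,x}$.*
3. *Multiplication by $\phi\in K$ sends $T\in\mathrm{Sym}^dK$ to $\sqrt{d+1}\,\mathrm{Sym}(\phi\otimes T)+\sqrt d\,\langle\bar\phi|_1T$, where $\langle\bar\phi|_1$ contracts the first slot against $\bar\phi$.*

## 4 The uncertainty principle

### 4.1 Nearly orthogonal projectors

Fix $d\geq1$ and work on $\mathbb C^N\otimes K^{\otimes d}$. For a slot $a\in[d]$, let $\widetilde P_{j,x}^{\,a}$ project that slot onto $K_{j,x}$. Let $\Pi_j^a$ and $\Omega^a$ be the copies of $\Pi_j$ and $\Omega$ acting on the output and slot $a$. Thus
$$\Pi_j^a=\sum_xP_{j,x}\otimes\widetilde P_{j,x}^{\,a},\qquad \Omega^a\preceq\Pi_j^a\quad\text{for every }j.$$
For fixed $j$, the projectors $\Pi_j^a$ commute. Define
$$E_j^a=\Pi_j^a\prod_{c\ne a}(1-\Pi_j^c),\qquad R_j^{ab}=\Pi_j^a\Pi_j^b\prod_{c<b,\ c\ne a}(1-\Pi_j^c)\quad(a<b).$$
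The first says that $a$ is the only slot matching the output in basis $j$. The second says that $a$ and $b$ are the first two such slots. For fixed $j$, all these projectors are mutually orthogonal. By Fact 3, the quadratic forms of $\sum_aE_j^a$ and $\sum_{a<b}R_j^{ab}$ are $\mathbf{Lin}_j$ and $\mathbf{Non}_j$.

Divide the projectors into groups. For each $a$, one group consists of $E_1^a,\dots,E_k^a,\Omega^a$. Each $R_j^{ab}$ forms a group by itself.

**Lemma 1.** *The product of two projectors from different groups has norm at most $\mu$. Also, $\|P_{j,x}R_i^{ab}\|\le\mu$ whenever $i\ne j$.*

*Proof.* For $i\ne j$ and $a\ne b$,
$$\Pi_i^a\Pi_j^b=\sum_{x,y}P_{i,x}P_{j,y}\otimes\widetilde P_{i,x}^{\,a}\widetilde P_{j,y}^{\,b}$$
is a direct sum of operators of norm at most $\mu$.

Take two projectors from different groups. If both are of type $E$ or $R$ and have the same basis index, they are orthogonal. Otherwise they are dominated by some $\Pi_i^a$ and $\Pi_j^b$, respectively, with $i\ne j$ and $a\ne b$. This is because an $R$ offers a choice of two slots, and an $\Omega$ offers a choice of every basis. The first claim follows.

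For the second, $P_{j,x}\Pi_i^a=\sum_yP_{j,x}P_{i,y}\otimes\widetilde P_{i,y}^{\,a}$ is again a direct sum of operators of norm at most $\mu$. ∎

**Lemma 2.** *Let $C_1,\dots,C_m\preceq1$ be Hermitian, with $\|C_rC_s\|\le\gamma$ for $r\ne s$. Then $\sum_rC_r\preceq1+m^2\gamma$.*

*Proof.* The positive parts also satisfy $\|(C_r)_+(C_s)_+\|\le\gamma$. Their sum $S$ therefore obeys $S^2\preceq S+m^2\gamma$. Hence $\sum_rC_r\preceq S\preceq1+m^2\gamma$. ∎

### 4.2 Proof of Theorem 4

Assume first that $v$ is a polynomial. Put
$$C_a=\frac1\Lambda\sum_jE_j^a-\Big(\frac k\Lambda-1\Big)\Omega^a .$$
Since $E_j^a\preceq\Pi_j^a$, assumption (3) gives $C_a\preceq1$.

The operators $C_a$ and $R_j^{ab}$ number at most $kd^2$. By Lemma 1, their pairwise products have norm at most $4k^2\mu$. Lemma 2 bounds their sum by $1+4k^4d^4\mu$. The sum is also trivially at most $k$, and
$$\min\{4k^4d^4\mu,\ k\}\le2k^2d\mu^{1/4}.$$
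Summing over degrees, the left side of Theorem 4 is at most
$$\mathbf E\|v\|^2+\Big(\frac k\Lambda-1\Big)J+2k^2\mu^{1/4}\mathcal D[v],\qquad J=\sum_d\sum_{a\le d}\langle v^{(d)},\Omega^av^{(d)}\rangle. \tag{4}$$
Note that $J\le\mathcal D[v]$.

It remains to identify $J$. By Fact 3, $\langle f,v\rangle=\sum_x\overline{f(x)}v(x)$ is the sum of a degree-raising part $v^\uparrow$ and a degree-lowering part $v^\downarrow$. Symmetrization is a contraction, so
$$\mathbf E|v^\uparrow|^2\le\mathbf E\|v\|^2+\mathcal D[v].$$
In degree $d$, the lowering part is $\sqrt{dN}$ times the contraction of $v^{(d)}$ against the unit vector $N^{-1/2}\sum_xe_x\otimes f(x)$. This vector spans the range of $\Omega$. By symmetry of the slots, $\mathbf E|v^\downarrow|^2=NJ$. Therefore
$$\frac{\mathbf E|\langle f,v\rangle|^2}{N}\ge J-\frac2N\|v^\uparrow\|_{L^2}\|v^\downarrow\|_{L^2}\ge J-\frac{2}{\sqrt N}\big(\mathbf E\|v\|^2+\mathcal D[v]\big).$$
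Substitute this into (4), and use $2kN^{-1/2}\le k^2\mu^{1/4}$.

The bounds on $v^\uparrow$ and $v^\downarrow$ also show that every term is continuous in the norm $(\mathbf E\|v\|^2+\mathcal D[v])^{1/2}$. The general case follows by truncating the degree. ∎

### 4.3 The overlap of global bases

**Lemma 3.** *Fix axes $u_1,\dots,u_k$, no three of them coplanar. Suppose $2<\Lambda\le k$ and $\|\sum_ju_ju_j^{\mathsf T}\|\le\Lambda$. Then for large $n$ the global bases have overlap at most $\Lambda$.*

*Proof.* The fields $Af$ and the fields $B\bar f$ form orthogonal subspaces, and each $\Pi_j$ preserves both. We treat them separately.

*Linear fields.* Here $\Pi_j$ takes the diagonal part of $A$ in basis $j$. The Pauli strings with support exactly $S$ span a copy of $(\mathbb C^3)^{\otimes|S|}$, on which $\Pi_j$ acts as $(u_ju_j^{\mathsf T})^{\otimes|S|}$. For $S\neq\emptyset$, this is at most $u_ju_j^{\mathsf T}\otimes1$, so the sum over $j$ is at most $\Lambda$. The case $S=\emptyset$ is the range of $\Omega$, where the sum equals $k$.

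*Antilinear fields.* Identify the field $\langle f,e'\rangle e$ with $e\otimes e'$. Then
$$\Pi_j=\sum_xP_{j,x}\otimes P_{j,x}=\pi_j^{\otimes n}.$$
Here $\pi_j$ projects onto the orthogonal complement, within $\mathrm{Sym}^2\mathbb C^2$, of the vector $(u_j\cdot\sigma\otimes1)(|01\rangle-|10\rangle)$.

For three linearly independent axes, these vectors span $\mathrm{Sym}^2\mathbb C^2$, so the three ranges intersect trivially. Hence for distinct $i,j,l$,
$$\|\Pi_i\Pi_j\Pi_l\|=\|\pi_i\pi_j\pi_l\|^n=2^{-\Omega(n)}.$$
Expand $(\sum_j\Pi_j)^p$ into words. At most $k^22^p$ words use two or fewer letters. Every other word contains three consecutive distinct letters once repetitions are collapsed. Thus
$$\Big\|\sum_j\Pi_j\Big\|^p\le k^22^p+k^p2^{-\Omega(n)}.$$
This is at most $\Lambda^p$ for a suitable fixed $p$ and all large $n$. ∎

## 5 From the uncertainty principle to an operator inequality

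**Proposition 1.** *Fix $k$ and $\Lambda$. Suppose the bases have coherence $2^{-\Omega(n)}$ and overlap at most $\Lambda$. Let $\kappa$ be admissible with $\inf\kappa>0$, and let $\beta>0$ satisfy*
$$\beta\,\mathbf E\frac1{\kappa(\xi)}\le1,\qquad \beta\Big(1-\frac1\Lambda\Big)\mathbf E\frac{\xi}{\kappa(\xi)}\le1. \tag{5}$$
*Then, with overwhelming probability,*
$$\sum_jD_j[\kappa]\succeq\beta(k-1)-\beta\Big(\frac k\Lambda-1\Big)\psi\psi^*-2^{-\Omega(n)}.$$

*Proof.* In this proof, constants $C$ may depend on $k$, $\kappa$ and $\beta$.

**Step 1: One coordinate.** Write $\kappa$ for $\kappa(|w|^2)$. By rotation invariance, the functions $\kappa^{-1/2}$, $w\kappa^{-1/2}$ and $\bar w\kappa^{-1/2}$ are orthogonal. For $\varphi$ expanded as in (2), Bessel's inequality applied to $\kappa^{1/2}\varphi$ gives
$$\mathbf E\,\kappa|\varphi|^2\ge\frac{|\varphi_0|^2}{\mathbf E[1/\kappa]}+\frac{|\varphi_+|^2+|\varphi_-|^2}{\mathbf E[\xi/\kappa]}.$$
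Summing over coordinates and using (5),
$$\mathbf E\langle v,D_j[\kappa]v\rangle\ge\beta\Big(\mathbf E\|v\|^2-\frac{\mathbf{Lin}_j[v]}\Lambda-\mathbf{Non}_j[v]\Big).$$
Define the random matrix
$$Y=\beta(k-1)-\beta\Big(\frac k\Lambda-1\Big)\frac{ff^*}N-\sum_jD_j[\kappa].$$
Then $Y\preceq C$, and Theorem 4 gives
$$\mathbf E\langle v,Yv\rangle\le C\mu^{1/4}\big(\mathbf E\|v\|^2+\mathcal D[v]\big). \tag{6}$$

**Step 2: Derivatives.** The matrix $\sum_y(\partial_yD_j[\kappa])^2$ is diagonal in basis $j$, with entries $4|w|^2\kappa'(|w|^2)^2\le C$. Also,
$$\sum_y(yf^*+fy^*)^2\preceq8N\|f\|^2.$$
Hence $\sum_y(\partial_yY)^2\preceq C(1+\|f\|^2/N)$.

In an eigenbasis of $Y$, the entries of $\partial_ye^{sY}$ are those of $\partial_yY$ multiplied by divided differences of the exponential. These satisfy
$$\Big|\frac{e^{s\lambda}-e^{s\lambda'}}{\lambda-\lambda'}\Big|^2\le s^2\,\frac{e^{2s\lambda}+e^{2s\lambda'}}2 .$$
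It follows that
$$\sum_y\|\partial_ye^{tY/2}\|_{\rm HS}^2\le Ct^2\big(1+\|f\|^2/N\big)\operatorname{tr}e^{tY}. \tag{7}$$

**Step 3: A differential inequality.** Let $Z(t)=\mathbf E\operatorname{tr}e^{tY}$ and $t_0=\mu^{-1/12}\le N^{1/24}$. For $0\le t\le t_0$, the event $\|f\|^2>2N$ contributes at most $Ne^{Ct-\Omega(N)}\le1$ to $\mathbf E[(\|f\|^2/N)\operatorname{tr}e^{tY}]$.

Apply (6) to each column of $e^{tY/2}$, sum over the columns, and use (7). This gives
$$Z'(t)\le C\mu^{1/4}(1+t^2)\big(Z(t)+1\big).$$
Since $Z(0)=N$ and $\mu^{1/4}t_0^3=1$, we get $Z(t_0)\le CN$. By Markov's inequality,
$$\Pr\big[\lambda_{\max}(Y)\ge\mu^{1/24}\big]\le CN\exp(-\mu^{-1/24})=\exp(-2^{\Omega(n)}).$$
Finally, Fact 1 lets us replace $ff^*/N$ by $\psi\psi^*$. ∎

## 6 Analysis of the test

### 6.1 Proof of Theorem 1

Let $k$ be a large constant. In this proof, the constants in $O(\cdot)$ do not depend on $k$. Errors that vanish as $n\to\infty$ are absorbed into $O(1/k)$.

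**Choosing the axes.** Independent uniform axes almost surely have no three coplanar, and they satisfy
$$\mathbf E\Big\|\sum_j\big(u_ju_j^{\mathsf T}-\tfrac13\big)\Big\|_{\rm HS}^2=\frac{2k}3.$$
By Lemma 3, we can fix $k$ axes whose bases have overlap at most $k/3+\sqrt k$. Put
$$W=\frac1k\sum_jD_j[h].$$
By Fact 1, the expected score is $\operatorname{tr}(W\rho)+o(1)$, uniformly in $\rho$.

For large $z$, the normalization (1) gives
$$\mathbf E\frac1{z\mp h(\xi)}=\frac{1+O(z^{-2})}z,\qquad \mathbf E\frac\xi{z\mp h(\xi)}=\frac{1\pm z^{-1}+O(z^{-2})}z. \tag{8}$$

**Soundness.** Let $\Lambda=\lambda k$ be any number between $k/3+\sqrt k$ and $k$. Take $\kappa=z-h$ and $\beta=1/\mathbf E[1/\kappa]=z+O(1/z)$.

By (8), we have $\beta\,\mathbf E[\xi/\kappa]\le1+z^{-1}+C_0z^{-2}$ for an absolute $C_0$. Choose $z=\Lambda+C_0$. The last bound is then at most $1+1/\Lambda$, so (5) holds. Proposition 1 gives
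$$W\preceq z-\beta+\frac\beta k+\beta\Big(\frac1\Lambda-\frac1k\Big)\psi\psi^*+o(1).$$
Since $\beta=\Lambda+O(1)$, this implies
$$W\preceq\lambda+(1-\lambda)\psi\psi^*+O(1/k). \tag{9}$$
Taking $\lambda=1/3+k^{-1/2}$ proves the upper bound with error $O(k^{-1/2})$.

**Completeness.** Now take $\kappa=\sqrt k+h$, $\beta=1/\mathbf E[1/\kappa]$ and $\Lambda=k$. Condition (5) again follows from (8). Proposition 1 gives
$$W\succeq\beta-\sqrt k-\beta/k-o(1)\succeq-O(k^{-1/2}). \tag{10}$$

Let $\Delta\succeq0$ be the right side of (9) minus $W$. By Fact 1 and (1), $\langle\psi,\Delta\psi\rangle=O(1/k)$. Therefore
$$\|\Delta\psi\|^2\le\|\Delta\|\,\langle\psi,\Delta\psi\rangle=O(1/k),$$
which means $\|W\psi-\psi\|=O(k^{-1/2})$. With $P=1-\psi\psi^*$, it follows that
$$\|W-\psi\psi^*-PWP\|=O(k^{-1/2}).$$
Together with (10), this gives $W\succeq\psi\psi^*-O(k^{-1/2})$. So $k=O(\eta^{-2})$ axes suffice.

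**A uniformly random axis.** Such an axis is a uniform element of a uniformly rotated copy of $\mathcal U$. By Haar invariance, every rotated list fails for the same fraction of targets. By Markov's inequality, with overwhelming probability the target is good for all but an $\eta$ fraction of rotations. Since $|h|\le2$, the other rotations add at most $3\eta$ to the error. Rescaling $\eta$ finishes the proof. ∎

*Proof of Corollary 1.* Put $\gamma=(2/3-1/C)\varepsilon$. Run Protocol 1 with $\eta=\gamma/4$ and $\theta=1-\varepsilon/C-\gamma/2$. In both cases the expected score is on the correct side of $\theta$ by at least $\gamma/4$. Hoeffding's inequality completes the proof. ∎

### 6.2 Five axes: proof of Theorem 2, part 1

The six icosahedral axes satisfy $\sum_ju_ju_j^{\mathsf T}=2$ and $|u_i\cdot u_j|=1/\sqrt5$ for $i\ne j$. The Gram matrix of any three is strictly diagonally dominant, so no three are coplanar. By Lemma 3, any five have overlap at most $\Lambda=3$.

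For $\tau\in(0,1)$, take the admissible function
$$\kappa(t)=\sqrt{\frac{1+\tau t}{t+\tau}},$$
and put $m=\mathbf E\sqrt\xi=\sqrt\pi/2$. As $\tau\to0$, dominated convergence gives
$$\mathbf E[1/\kappa]\to m,\qquad \mathbf E[\xi/\kappa]\to\tfrac32m,\qquad \mathbf E[\xi\kappa]\to m .$$
Thus the largest $\beta$ allowed by (5) tends to $1/m$.

Let $S=\sum_{j=1}^5D_j[\kappa]$. By Proposition 1, every state with $F\le1/10$ satisfies
$$\operatorname{tr}(S\rho)\ge\beta\big(4-\tfrac1{15}\big)-o(1).$$
By Fact 1, $\langle\psi,S\psi\rangle=5\,\mathbf E[\xi\kappa]+o(1)$. Now
$$4-\tfrac1{15}>3.93>\tfrac{5\pi}4=5m^2 .$$
So for a small fixed $\tau$, the two values are separated by a positive constant.

If $F\ge1-c$, then $\|\rho-\psi\psi^*\|_1\le2\sqrt c$. Since $\kappa$ is bounded, half of the separation survives when $c$ is small. The test averages the score $\kappa(2^np_u(x))$ over random axes and accepts when the average is small. Hoeffding's inequality finishes the proof. ∎

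## 7 Impostors along four axes

We now prove part 2 of Theorem 2. Fix four distinct axes. The impostor will be proportional to $MM^*$, where $M$ is a polynomial in diagonal matrices from the four bases.

### 7.1 Technical preparations

Call $D_{j_1}[\alpha_1]\cdots D_{j_\ell}[\alpha_\ell]$ an *alternating product* if $\ell\ge1$, consecutive indices differ, and each $\alpha_i$ is a real polynomial with $\mathbf E\,\alpha_i(\xi)=0$. In this subsection, constants may depend on $\ell$ and on the polynomials.

**Lemma 4.** *Let $A$ be an alternating product with $j_1\ne j$. For every $x$ and every fixed unit vector $e$, the $L^2$ norm of $\langle e_{j,x},Ae\rangle$ is $O(\mu)$.*

*Proof.* Let $R_i$ and $Q_i$ be the projectors on fields whose quadratic forms are $\mathbf{Non}_i$ and $\mathbf{Lin}_i+\mathbf{Non}_i$. Three facts hold on fields of bounded degree.

- Multiplication by $D_i[\alpha]$ has norm $O(1)$, because $v_i(x)$ is a polynomial of bounded degree in $f_i(x)$ and its conjugate.
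- If $\mathbf E\,\alpha(\xi)=0$, then $D_i[\alpha](1-Q_i)$ maps into the range of $R_i$, because $\alpha(|w|^2)\perp1,w,\bar w$.
- For $i\neq i'$, Lemma 1 gives $\|Q_iR_{i'}\|=O(\mu)$ and $\|P_{i,x}R_{i'}\|=O(\mu)$.

Every $Q_i$ kills the constant field $e$. Apply the factors of $A$ from right to left. By induction, after a factor from basis $i$, the field has $L^2$ norm $O(1)$ and lies within $O(\mu)$ of the range of $R_i$. Applying $P_{j,x}$ at the end proves the lemma. ∎

Fix a real polynomial $\alpha$ with $\mathbf E\,\alpha(\xi)=0$. Put $s=\mathbf E\,\alpha(\xi)^2$ and $A_i=D_i[\alpha]$. A *word* is a product of the $A_i$ with no two consecutive letters equal. The empty word is the identity.

**Lemma 5.** *If neither of the words $V,V'$ begins with $A_j$, then in $L^2$,*
$$\langle e_{j,x},VV'^*e_{j,x}\rangle=\mathbf 1_{V=V'}\,s^{|V|}+O(\mu).$$

*Proof.* This is clear if both words are empty. If exactly one is empty, or if their last letters differ, apply Lemma 4 to $VV'^*$ or its adjoint.

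If both end in $A_i$, write $A_i^2=s+D_i[\alpha^2-s]$. The second term gives an alternating product covered by Lemma 4. The first gives $s$ times the same expression for shorter words, and we conclude by induction. ∎

### 7.2 The construction

Recall that $m=\sqrt\pi/2$. The variable $\sqrt\xi/m$ has mean one and variance $4/\pi-1<1/3$. Polynomials are dense in $L^2$ of the exponential law. So, given a small $\eta>0$, we can choose $\alpha$ and then an integer $L\geq1$ such that
$$\big\|1+\alpha(\xi)-\sqrt\xi/m\big\|_{L^2}\le\eta,\qquad 3s<1,\qquad (3s)^{L/2}\le\eta .$$

Let $M$ be the sum of all words of length at most $L$. For each $j$, we can write
$$M=(1+A_j)M_j+T_j .$$
Here $M_j$ and $T_j$ are the sums of the words not beginning with $A_j$, of length less than $L$ and exactly $L$ respectively. There are $3^\ell$ such words of length $\ell$. Put $c_L=\sum_{\ell<L}(3s)^\ell\ge1$. Lemma 5 gives, in $L^2$,
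$$\|M_j^*e_{j,x}\|^2=c_L+O(\mu),\qquad \|T_j^*e_{j,x}\|^2=(3s)^L+O(\mu).$$
Since $A_j$ is diagonal in basis $j$,
$$M^*e_{j,x}=\big(1+\alpha(|f_j(x)|^2)\big)M_j^*e_{j,x}+T_j^*e_{j,x}.$$
Replacing $\|M_j^*e_{j,x}\|$ by $\sqrt{c_L}$ changes the norm of the first term by $O(\sqrt\mu)$ in $L^2$, by Cauchy–Schwarz. The triangle inequality now yields, uniformly in $j$ and $x$,
$$\Big\|\frac m{\sqrt{c_L}}\|M^*e_{j,x}\|-|f_j(x)|\Big\|_{L^2}\le2\eta+o(1).$$

Set $\tilde\rho=m^2MM^*/(c_LN)$. Another application of Cauchy–Schwarz gives
$$\mathbf E\sum_{j,x}\Big|\langle e_{j,x},\tilde\rho\,e_{j,x}\rangle-\frac{|f_j(x)|^2}N\Big|=O(\eta).$$
By Markov's inequality, the sum is $O(\eta)$ with probability at least $3/4$.

With probability $1-o(1)$, we also have $\|f\|^2/N=1+o(1)$ and $\max_{j,x}|f_j(x)|^2\le2n$. The latter implies $\|M\|\le n^{O(1)}$. On these events $\operatorname{tr}\tilde\rho=1+O(\eta)$. The state $\rho=\tilde\rho/\operatorname{tr}\tilde\rho$ then has norm at most $n^C/N$ for a constant $C$, and it matches all four distributions to within $O(\eta)$.

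To boost the probability, consider
$$G(\psi)=\min_{\|\rho\|_{\rm op}\le n^C/N}\ \max_j\ \mathrm{TV}(p_{u_j},q_{u_j}).$$
This function is $1$-Lipschitz, and it is $O(\eta)$ with probability at least $1/2$. Fact 2 and a rescaling of $\eta$ complete the proof of Theorem 2. ∎

## 8 One list for every accuracy

We turn to Theorem 3. Keep the axes and the operator $W$ of Section 6.1, with $k$ a large absolute constant, and take $\Lambda=2k/5$. In this section, constants $C$ do not depend on $k$.

On $\psi^\perp$, the operator $W$ already has a constant gap. The accuracy is limited because $\psi$ is not an exact eigenvector. The residual is
$$r=Wf-f=\frac1k\sum_{j,x}\chi(f_j(x))\,e_{j,x},\qquad \chi(w)=\big(h(|w|^2)-1\big)w.$$
The function $\chi$ is Lipschitz. By (1) and rotation invariance, it is orthogonal to $1,w,\bar w$.

We will show that any perturbation correlated with $r$ must increase some outcome probabilities. Let $\zeta(w)=w/\max(1,|w|)$, and define
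$$\mathcal P(g)=\frac1k\sum_{j,x}\Big(\operatorname{Re}\overline{\zeta(f_j(x))}\,g_j(x)\Big)_+^2 .$$

### 8.1 A one-sided inequality

**Lemma 6.** *There is an absolute $c_0\in(0,1/2)$ such that every $\varphi$ expanded as in (2) satisfies*
$$\mathbf E\big(\operatorname{Re}\bar\zeta\varphi\big)_+^2\ge c_0\big(|\varphi_0|^2-|\varphi_+|^2-|\varphi_-|^2\big)-\mathbf E|\varphi_*|^2 .$$

*Proof.* We may assume that the right side is positive and, by scaling, that $|\varphi_0|=1$. Then $|\varphi_\pm|<1$ and $\|\varphi_*\|_{L^2}<\sqrt{c_0}$.

If $|w|\le1/8$ and $\arg w$ is within $\pi/3$ of $\arg\varphi_0$, then $\operatorname{Re}\bar\zeta(\varphi-\varphi_*)\ge|w|/4$. So the positive part of this function has $L^2$ norm at least an absolute constant $c_1\in(0,1)$. With $c_0=c_1^2/4$, the left side is at least $(c_1-\sqrt{c_0})^2=c_0$. ∎

**Lemma 7.** *Let $\tau=\mu^{1/20}$. With probability at least $3/4$, every vector $g\perp f$ satisfies*
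$$\operatorname{Re}\langle r,g\rangle\le C\sqrt{N/k}\,\big(\mathcal P(g)+\tau\|g\|^2\big)^{1/2}.$$

*Proof.* Consider
$$\Psi(f,g)=2\operatorname{Re}\langle r,g\rangle-\mathcal P(g)-\tau\|g\|^2-\frac{|\langle f,g\rangle|^2}N .$$
This function is $2\tau$-strongly concave in $g\in\mathbb C^N$. Let $v(f)$ be its maximizer and $\Phi(f)\ge0$ its maximum. We will apply Theorem 4 to the field $v$.

**Step 1: The maximizer is smooth.** Comparison with $g=0$ gives $\|v\|\le2\|r\|/\tau\le C\|f\|/\tau$. Strong concavity gives
$$\|v(f+y)-v(f)\|\le\frac1{2\tau}\big\|\nabla_g\Psi(f+y,v(f))-\nabla_g\Psi(f,v(f))\big\|.$$
The functions $\chi$ and $\zeta$ are Lipschitz, and $|\zeta|\le1$. So the norm on the right is at most
$$\frac Ck\sum_j\Big(\sum_x|y_j(x)|^2\big(1+|v_j(x)|\big)^2\Big)^{1/2}+\frac CN\big(\|f\|+\|y\|\big)\|y\|\,\|v\|.$$
Thus $v$ is locally Lipschitz. Sum the squared directional derivatives over a real orthonormal basis, using $\sum_y|y_j(x)|^2=2$. Almost everywhere,
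$$\sum_y\|\partial_yv\|^2\le C\tau^{-2}\big(N+\|v\|^2+\|f\|^2\|v\|^2/N\big).$$
Hence $\mathbf E\|v\|^2+\mathcal D[v]\le C\tau^{-4}N$, and the last term in Theorem 4 is $o(N)$.

Write $B=\mathbf E|\langle f,v\rangle|^2/N$. The right side of Theorem 4 is then
$$U=\mathbf E\|v\|^2+\tfrac32B+o(N).$$

**Step 2: The maximum is small.** Only the nonlinear part of $v_j(x)$ correlates with $\chi(f_j(x))$. Therefore
$$\mathbf E\operatorname{Re}\langle r,v\rangle\le\frac Ck\sum_j\sqrt{N\,\mathbf{Non}_j[v]}\le C\sqrt{NU/k}.$$
Take $k$ large enough that $2c_0\Lambda\ge1+c_0$. By Lemma 6 and Theorem 4,
$$\mathbf E\,\mathcal P(v)\ge c_0\mathbf E\|v\|^2-\frac1k\sum_j\Big(2c_0\mathbf{Lin}_j[v]+(1+c_0)\mathbf{Non}_j[v]\Big)\ge c_0\Big(\mathbf E\|v\|^2-\frac45U\Big).$$
It follows that $\mathbf E\,\mathcal P(v)+B\ge c_0U/5-o(N)$. Combining the two estimates,
$$\mathbf E\,\Phi\le C\sqrt{NU/k}-c_0U/5+o(N)\le C'N/k .$$

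By Markov's inequality, $\Phi\le4C'N/k$ with probability at least $3/4$. For $g\perp f$, optimizing the inequality $\Psi(f,tg)\le\Phi$ over $t>0$ proves the lemma. ∎

### 8.2 Finishing the proof of Theorem 3

Condition on Lemma 7, Fact 1 and (9), which hold together with probability at least $1/2$. Then $W\preceq1/2$ on $\psi^\perp$, and $w_0:=\langle\psi,W\psi\rangle\ge0.9$.

Let $\rho$ be any state, and put $\varepsilon=1-F$. Write $\rho\psi=F\psi+g$, so that $g\perp\psi$ and $\|g\|\le1$. Decomposing $\rho$ into blocks along $\psi$ and $\psi^\perp$ gives
$$\operatorname{tr}(W\rho)\le Fw_0+\frac\varepsilon2+\frac{2\operatorname{Re}\langle r,g\rangle}{\|f\|}. \tag{11}$$

Positivity of $\rho$ gives $|\langle e_{j,x},\rho\psi\rangle|^2\le q_{u_j}(x)$. Hence the component of $g_j(x)$ along the phase of $\psi_j(x)$ is at most
$$\sqrt{q_{u_j}(x)}-F\sqrt{p_{u_j}(x)}\le\Big|\sqrt{q_{u_j}(x)}-\sqrt{p_{u_j}(x)}\Big|+\varepsilon\sqrt{p_{u_j}(x)}.$$
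It follows that $\mathcal P(g)^{1/2}\le d_H+\varepsilon$.

Also, $|\operatorname{tr}(W\rho)-w_0|\le2\,\mathbf E_u\|p_u-q_u\|_1\le4d_H$. Substituting these bounds and Lemma 7 into (11), we obtain
$$0.4\,\varepsilon\le4d_H+Ck^{-1/2}\big(d_H+\varepsilon+\sqrt\tau\big).$$
For large $k$, this gives $\varepsilon\le20d_H+\sqrt\tau$ for every $\rho$.

Finally, $\max_\rho(1-F-20d_H)$ is a $22$-Lipschitz function of $\psi$. Fact 2 upgrades probability $1/2$ to overwhelming probability. ∎

*Remark.* The same list therefore gives a constant-copy test for every fixed $\varepsilon$. Consider the joint distributions of axis and outcome produced by states with $F\le1-\varepsilon$. They form a convex set at $\ell_1$ distance $\Omega(\varepsilon^2)$ from the distribution produced by $\psi$. A separating hyperplane supplies a bounded score. With $O(\varepsilon^{-4}\log(1/\delta))$ copies, it rejects these states and accepts those of infidelity at most $c\varepsilon^4$. Unlike $h$, this score may depend on the whole target.

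## 9 Efficiently preparable targets

A distribution on states is a *$\gamma$-approximate $t$-design* if $\mathbf E(\psi\psi^*)^{\otimes t}$ is within $\gamma$ of its Haar value in trace norm. Local random circuits of depth $\mathrm{poly}(n,t,\log(1/\gamma))$ produce such designs [BHH16].

**Proposition 2.** *For every $\eta\in(0,1)$ there are $t=O_\eta(n^2)$ and $\gamma=2^{-O_\eta(n^3)}$ with the following property. With probability at least $1-2^{-n}$, a target drawn from a $\gamma$-approximate $t$-design satisfies Theorem 1 for the list $\mathcal U$, with error $4\eta$.*

*Proof.* Each inequality in Theorem 1 says that $Y(\psi)\preceq0$, for a Hermitian matrix of norm at most $4$ built from $\psi\psi^*$ and the scores. We approximate $Y$ by a polynomial and compare moments.

Choose an even $\ell=O_\eta(n)$ with $\big(\frac{5+\eta}{5+2\eta}\big)^\ell\le8^{-n}$. Put $R=C_\eta n^2$ with $C_\eta$ large. Jackson's theorem, applied to the even Lipschitz function $y\mapsto h(y^2)$, gives a polynomial $\tilde h$ of degree $d=O(\sqrt R/\eta)$ that is within $\eta$ of $h$ on $[0,R]$. For large $C_\eta$, we have $d\ell\le R/16$. Chebyshev's growth bound gives $|\tilde h(y)|\le3(4y/R)^d$ for $y\ge R$.

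Let $\widetilde Y$ be $Y$ with $\tilde h$ in place of $h$, and let $\Xi=\max_{u,x}Np_u(x)$. Under Haar measure, $\Pr[Np_u(x)>y]\le e^{-y/2}$. We bound $\operatorname{tr}(\widetilde Y+5)^\ell$ in three cases.

- If $\Xi\le R$ and $Y\preceq0$, it is at most $N(5+\eta)^\ell$.
- If $\Xi\le R$ and $Y\not\preceq0$, it is at most $N10^\ell$. This event has probability $\exp(-2^{\Omega(n)})$.
- If $\Xi>R$, it is at most $N10^\ell e^{\Xi/4}$. This event contributes at most $2|\mathcal U|N^210^\ell e^{-R/4}=o(1)$ to the mean.

The trace is a nonnegative polynomial of degree at most $d\ell$ in the entries of $\psi\psi^*$, with coefficients of total size $2^{O(nd\ell)}$. For suitable $t$ and $\gamma$, its mean under the design is therefore at most $2N(5+\eta)^\ell$. By Markov's inequality, $\widetilde Y\preceq2\eta$ except with probability $2N8^{-n}$.

Under the design we also have $\mathbf E(Np_u(x))^n\le n!+1$, so $\Pr[\Xi>R]=o(2^{-n})$. Outside these two events, $Y\preceq3\eta$. A union bound over the two inequalities completes the proof. ∎
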